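# What CASH Costs: Sharp Minimax Regret for Bounded Max K-Armed Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Balef, Vernade and Eggensperger model Combined Algorithm Selection and Hyperparameter optimization (CASH) as a max $K$-armed bandit whose bounded rewards have a tail of slope at least $L$ at their maximum. For their algorithm MaxUCB they bound the suboptimal pulls by $O(\sqrt T\log T)$ and the regret by $O(K\log T/\sqrt T)$. We determine the minimax regret of this model: for $T\ge K^2$ it is $(K+\ln K+O(1))/(eLT)$. The algorithm that attains it needs neither the gaps nor i.i.d. rewards. On a fixed i.i.d. instance with positive gaps, it also makes $O(\log T)$ suboptimal pulls and has regret $O(\log T/T^2)$. When $L$ is unknown, the term $\ln K$ becomes $(2+o(1))\sqrt{(e-1)K}$, again with matching upper and lower bounds.

## 1 Introduction

An AutoML system has to divide a tuning budget among several model classes, and it is judged by the best configuration it finds. This is the CASH problem (Thornton et al., 2013). If each model class is an arm and each step of hyperparameter optimization (HPO) is a pull, it becomes a max $K$-armed bandit (Cicirello and Smith, 2005).

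Balef et al. (2025) found that HPO rewards are bounded and put substantial mass near their maximum. They designed MaxUCB for such rewards and gave a regret bound of order $K\log T/\sqrt T$, for a tuning that uses the horizon $T$, the tail slope $L$ and the smallest gap. They left optimality and lower bounds open.

The worst-case *order* is easy to improve, since round robin already has regret at most $K/(LT)$ (Section 3). The harder question is how much an adaptive policy can gain over round robin.

**We show that the minimax regret is**
$$\frac{K+\ln K+O(1)}{eLT}\qquad(K\ge2,\ T\ge K^2).$$
Adaptivity is therefore worth a factor tending to $e$, and the remaining uncertainty equals the cost of a bounded number of extra arms. The upper bound is attained by a new algorithm, RecordBonus, which also pulls clearly suboptimal arms only logarithmically often (Theorem 4.2). The lower bound holds already for uniform arms (Theorem 5.1). We also find the price of not knowing $L$, with its exact leading constant (Theorem 5.3).

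## 2 CASH as a Max K-Armed Bandit

There are $K\ge2$ arms, and the $n$-th pull of arm $i$ reveals $r_{i,n}$. The reward sequences of different arms are independent, but each may have arbitrary internal dependence. Let $M_{i,n}=\max_{k\le n}r_{i,k}$. The *record* $M(t)$ is the largest reward observed in the first $t$ steps. The regret is
$$R(T)=\max_{i\le K}\mathbb E[M_{i,T}]-\mathbb E[M(T)].$$
We write $i^*$ for an arm attaining the maximum, $n_i(t)$ for the number of pulls of arm $i$, and $N_i(T)=\mathbb E[n_i(T)]$.

Balef et al. (2025) consider i.i.d. rewards with upper endpoints $b_i$ and
$$L_i\epsilon\le\mathbb P(r_{i,1}\ge b_i-\epsilon)\le U_i\epsilon\tag{1}$$
throughout the support. With $\Delta_i=\mathbb E[M_{i^*,T}]-\mathbb E[M_{i,T}]$, their Theorem 4.2 states that MaxUCB with parameter $\alpha$ satisfies
$$N_i(T)\le\frac{T^{1-2L_{i^*}\alpha\sqrt{\Delta_i}}}{1-2L_{i^*}\alpha\sqrt{\Delta_i}}+2\alpha\sqrt{U_iT}\log T.\tag{2}$$
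Their regret bound follows by tuning $\alpha$. Their Appendix B.4 obtains logarithmic pull counts under an additional assumption on the suboptimal tails.

The closest other work is by David and Shimkin (2016). Given a lower bound on the tails, they determine, up to a logarithmic factor, the number of samples needed to find an $\epsilon$-optimal reward with prescribed confidence. For linear tails and fixed $K$, this yields an expected shortfall of order $\log T/T$. We borrow their confidence bound to discard arms.

Carpentier and Valko (2014), Achab et al. (2017), Bhatt et al. (2022) and Baudry et al. (2022) study unbounded rewards. Nishihara et al. (2016) show that, without tail assumptions, a policy may need $K$ times the budget of the best arm. György and Kocsis (2011) allocate steps among optimizers whose convergence rate is known up to a constant. None of these works determines the minimax value of $R(T)$ under (1).

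## 3 A Model of HPO Rewards

**Preliminaries.** We keep only the lower inequality of (1), and we require it conditionally on the past.

**Definition 3.1.** Arm $i$ is *$L$-regular*, with ceiling $b_i$, if almost surely, for every $n$, we have $r_{i,n}\le b_i$ and
$$\mathbb P(r_{i,n}\ge b_i-\epsilon\mid r_{i,1},\dots,r_{i,n-1})\ge L\epsilon\qquad(0<\epsilon\le1/L).$$

**Assumption 3.2.** Arm $i^*$ is $L$-regular.

**Lemma 3.3.** Let arm $i$ be $L$-regular. Let $w_k$ be the smallest value of $L(b_i-r)$ over its next $k$ rewards, with $w_0=1$. Conditionally on the past,
$$\mathbb P(w_k\ge x)\le(1-x)^k\quad(0\le x\le1),\qquad\mathbb E[w_k]\le\frac1{k+1}.$$

The proof is in Appendix A. The lemma gives the bound $K/(LT)$ for round robin. It also shows that, if arms $i$ and $i^*$ are both $L$-regular, then $\Delta_i$ and $b_{i^*}-b_i$ differ by at most $1/(L(T+1))$.

**The model covers optimizers that learn.** An i.i.d. arm satisfying (1) is $L_i$-regular. Now take any HPO method that proposes a random configuration with probability $\rho$ at each step. If the random configurations are $L_0$-regular and their ceiling bounds all rewards of the model class, then the arm is $\rho L_0$-regular, whatever the method does at its other steps.

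## 4 RecordBonus

**Description of RecordBonus.** A *sweep* pulls each arm once, in a fixed order. The *record holder* is the arm that first attained the current record $M$. The algorithm sweeps by default, and an arm that raises the record in the second stage earns extra pulls in proportion to the improvement.

> **Algorithm 1: RecordBonus**
>
> **Input:** $K$, $T\ge2K$, $L$. Set $m=\lfloor T/(2K)\rfloor$ and $\lambda=3\ln T$.
>
> **Dropping rule.** After every pull, permanently drop each previously pulled arm with $Ln_i(M-M_{i,n_i})>\lambda+1$. Scheduled pulls of dropped arms are skipped.
>
> **Stage 1.** Perform $m$ sweeps. The *finalists* are the two arms with the largest observed maxima $Z_1\ge Z_2$, with ties broken by index. Set $S=0$ and
> $$\theta=\max\Big\{Z_2,\ Z_1-\frac1{Lm}\Big\},\qquad B(x)=\frac{Km}8\min\{4,\ Lm(x-\theta)\}.$$
>
> **Stage 2.** Schedule $2m$ pulls of each finalist, followed by repeated sweeps. At each step up to $T$:
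> - if $S+1\le B(M)$, pull the record holder and increase $S$ by one (a *bonus pull*);
> - otherwise make the next scheduled pull.

The record holder is never dropped, so some arm is always available.

The bonus is self-reinforcing. Once the best arm takes the record, its bonus pulls improve the record and earn further pulls. A suboptimal arm can waste bonus pulls, but only by raising the record above $\theta$. That improvement reduces the loss from missing the best arm by enough to pay for the waste.

**Analysis of RecordBonus.** Proposition 4.1 of Balef et al. (2025) charges each suboptimal pull a regret of order $1/T$. For an i.i.d. regular arm, a charge of order $1/T^2$ suffices.

**Proposition 4.1.** Let arm $i^*$ be i.i.d. and $L$-regular, and let $D\le T/2$ be an integer. Suppose a policy always pulls $i^*$ at least once, and pulls it at least $T-D$ times outside an event $\mathcal E$. Then
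$$R(T)\le\frac{5D}{LT^2}+\frac{\mathbb P(\mathcal E)}L.$$

The proof (Appendix B.1) uses the exploration-cost decomposition of Baudry et al. (2022). From here on, $C$ and the constants in $O(\cdot)$ are absolute.

**Theorem 4.2.** Let $T\ge2K$ and let Assumption 3.2 hold. RecordBonus has the following guarantees.

**(a)** Suppose the rewards of arm $i$ are at most $b_{i^*}-\delta_i$, with $\delta_i>0$. Let $\ell_i=\lceil(6\ln T+2)/(L\delta_i)\rceil$. Then
$$N_i(T)\le3\ell_i+1+Te^{-mL\delta_i},$$
and $N_i(T)\le\ell_i+1$ if $\ell_i\le m$.

**(b)** If arm $i^*$ is i.i.d. and every other arm is as in (a) with $\ell_i\le m$, then
$$R(T)\le\frac{1+5\sum_{i\ne i^*}\ell_i}{LT^2}.$$

**(c)** If all arms are $L$-regular then, whatever the gaps,
$$R(T)\le\frac{K+\ln K+C(1+K^2/T)}{eLT}.$$
With the dropping rule switched off, (c) holds under Assumption 3.2 alone.

The proofs are in Appendices B.2 and B.3. Part (a) replaces the polynomial growth in (2) by logarithmic growth, with no dependence on $U_i$ and no tuning to the gaps. Appendix B.2 also gives a version in terms of $\Delta_i$. Parts (a) and (b) follow the usual elimination argument (Even-Dar et al., 2006). Part (c) is the main new result.

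## 5 Limits of Performance

**Can any policy do better?** Only in the $O(1)$ term, even if it knows the instance up to the labelling of the arms.

**Theorem 5.1.** Let $T\ge K\ge2$ and $L>0$. For every policy there is an instance of i.i.d. uniform, $L$-regular arms on which
$$R(T)\ge\frac{K+\ln K-6-K^2/(2T)}{eL(T+1)}.$$

In this instance (Appendix B.4), one arm exceeds the others by about $K/(LT)$. It stays hidden with probability at least $1/e$, which gives the leading term. It may also be found too late to be exploited, which gives $\ln K$. The instance satisfies (1) with $U_i\le L/(1-K/(T+1))$, so the upper tail bound is of essentially no help.

Together with Theorem 4.2(c), this gives the minimax value.

**Corollary 5.2.** For $K\ge2$ and $T\ge K^2$,
$$\inf_{\text{policies}}\ \sup_{\text{instances}}R(T)=\frac{K+\ln K+O(1)}{eLT}.$$
This holds for every class of instances that contains all i.i.d. uniform $L$-regular instances and satisfies Assumption 3.2.

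**What is lost when $L$ is unknown?** The leading term survives and the second term grows. Let $c=\sqrt{(e-1)K}$. Consider the rule that pulls each arm $n=\lfloor T/(K+c)\rfloor$ times and gives all remaining pulls to the record holder. Explore-then-commit rules are standard in this area (see György and Kocsis, 2011; Achab et al., 2017). With this split, the rule is optimal to second order among policies that do not know $L$.

**Theorem 5.3.** Let $K\ge2$ and $T\ge2K$.

**(a)** For every $L$ and every instance satisfying Assumption 3.2, the rule above has
$$R(T)\le\frac{K+2\sqrt{(e-1)K}+C(1+K^2/T)}{eLT}.$$

**(b)** For every policy there are an $L>0$ and an instance of i.i.d. $L$-regular arms with bounded densities on which
$$R(T)\ge\frac{K+2\sqrt{(e-1)K}-C(K^{1/4}+K^2/T)}{eLT}.$$

The proof is in Appendix B.5. A policy that does not know $L$ cannot tell whether the leading arm is the best one or a decoy at a much smaller scale. It must therefore spend a comparable budget on the leader in both cases.

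## 6 Conclusions, Limitations and Future Work

We have determined the first two terms of the minimax regret in the bandit model of CASH, both when $L$ is known and when it is not. This answers, in the minimax sense, the optimality question left open by Balef et al. (2025).

**Limitations.** Our guarantees concern new policies that know $T$, not MaxUCB itself, and we report no experiments. The constant in Theorem 4.2(c) is large, so that bound improves on round robin only for large $K$. We have not optimized the gap-dependent constants. The instances in Theorem 5.3(b) span a very wide range of values of $L$.

**Future directions.** The exact minimax constant for a fixed small $K$ remains open. So does the second-order term when $T$ is unknown, or when $L$ is known only to lie in a given interval.

## Appendix A: Preliminaries

In the upper bounds we denote arm $i^*$ by $1$; its position in the sweep order plays no role. The *deficit* of a value $r$ is $L(b_1-r)$. Put
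$$X_n=L(b_1-r_{1,n})\in[0,1],\qquad y(t)=L(b_1-M(t))^+.$$
Then $LR(T)\le\mathbb E[y(T)]$, and $y(t)\le1$ once arm 1 has been pulled.

**Proof of Lemma 3.3.** Taking left limits in Definition 3.1 shows that $L(b_i-r_{i,n})\ge x$ has conditional probability at most $1-x$. Multiply over $k$ successive rewards to get the tail bound, and integrate over $x$ to get the mean. ∎

For an $L$-regular arm $i$, define
$$\mathcal E_i=\{\exists n\le T:\ Ln(b_i-M_{i,n})>\lambda\}.$$
Lemma 3.3 and a union bound give $\mathbb P(\mathcal E_i)\le Te^{-\lambda}=T^{-2}$. Comparing with the dropping rule,
$$\text{outside }\mathcal E_i,\text{ arm }i\text{ is dropped only when }L(M-b_i)>1/n_i.\tag{3}$$

**Lemma A.1.** On an enlarged probability space there are variables $V_n\ge X_n$ with the following property. Given $(X_k,V_k)_{k<n}$ and all rewards of the other arms, $V_n$ is standard exponential and $r_{1,n}$ still satisfies Definition 3.1.

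*Proof.* Let $F_n$ be the distribution function of $X_n$ given $X_1,\dots,X_{n-1}$. Let the $\xi_n$ be uniform on $[0,1]$ and independent of each other and of all rewards. The distributional transform
$$\zeta_n=(1-\xi_n)F_n(X_n-)+\xi_nF_n(X_n)$$
is conditionally uniform (Rüschendorf, 2009). Since $F_n(x)\ge x$ on $[0,1]$, we have $\zeta_n\ge X_n$. Take $V_n=-\ln(1-\zeta_n)\ge\zeta_n$. ∎

In the analysis, $V_n$ joins the history when $r_{1,n}$ is revealed. Lemmas 3.3 and A.1 then apply at stopping times, by conditioning on the number of pulls of arm 1.

## Appendix B: Proofs

### B.1 Proof of Proposition 4.1

Let $n=T-D$. We always have $M_{1,T}-M(T)\le1/L$, and outside $\mathcal E$ we have $M(T)\ge M_{1,n}$. With $F(x)=\mathbb P(X_1\le x)\ge x$, it follows that
$$LR(T)-\mathbb P(\mathcal E)\le\int_0^1(1-F)^n\big(1-(1-F)^D\big)\,dx\le D\int_0^\infty\sup_{f\ge x}fe^{-nf}\,dx=\frac{3D}{en^2}.$$
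Since $n\ge T/2$ and $12/e<5$, the claim follows. ∎

### B.2 Proof of Theorem 4.2(a) and (b)

Fix $\epsilon>0$ and let $\ell=\lceil(2\lambda+2)/(L\epsilon)\rceil$. Work outside $\mathcal E_1$, and suppose that the first $3\ell$ rewards of arm $i$ are at most $b_1-\epsilon$. We follow the algorithm for as long as $n_i\le3\ell$.

Consider the end of the $\ell$-th sweep, counting both stages. Either arm 1 has at least $\ell$ pulls, or it has been dropped and $M>b_1$ by (3). In both cases $L(b_1-M)\le\lambda/\ell$. If arm $i$ has not been dropped earlier, then $n_i\ge\ell$ and
$$Ln_i(M-M_{i,n_i})\ge\ell L\epsilon-\lambda>\lambda+1,$$
so it is dropped now. Thus arm $i$ takes part in at most $\ell$ sweeps.

If $\ell\le m$, it is dropped in Stage 1 and $n_i(T)\le\ell$.

If $\ell>m$, it receives at most $2m<2\ell$ pulls as a finalist. When $M_{1,m}>b_1-\epsilon$, the record after Stage 1 exceeds $b_1-\epsilon$, so arm $i$ receives no bonus pulls and $n_i$ never reaches $3\ell$. By Lemma 3.3, in either case,
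$$N_i(T)\le3\ell+1+Te^{-mL\epsilon}+T\,\mathbb P(M_{i,3\ell}>b_1-\epsilon).\tag{4}$$

Taking $\epsilon=\delta_i$ proves (a). Part (b) is Proposition 4.1 with $\mathcal E=\mathcal E_1$ and $D=\sum_{i\ne1}\ell_i\le Km\le T/2$. ∎

**A version with the gap $\Delta_i$.** Suppose the rewards lie in $[0,1]$ and arm $i$ is i.i.d. with $\Delta_i>0$, with no condition on its tail or endpoint. Take $\epsilon=\Delta_i/2$ and $p=\mathbb P(r_{i,1}>b_1-\epsilon)$. Then
$$b_1-2\epsilon\ge\mathbb E[M_{i,T}]\ge(b_1-\epsilon)(1-e^{-pT}),$$
so $pT\le\ln(1/\epsilon)$. The last term of (4) is therefore at most $3\ell\ln(2/\Delta_i)$.

### B.3 Proof of Theorem 4.2(c)

**Step 1: Reductions.** Consider the *protected* run, in which arm 1 is never dropped. It agrees with the actual run until arm 1 is dropped. Outside $\mathcal E_1$, such a drop implies $y(T)=0$ by (3).

At a total cost of at most $K/T^2$ in $\mathbb E[y(T)]$, we may therefore study the protected run and fix the reward sequences of the other arms outside $\bigcup_{i\ne1}\mathcal E_i$. If dropping is switched off, we fix these sequences arbitrarily. We let the protected run continue beyond $T$, so that every scheduled pull of arm 1 eventually occurs.

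Put $T_0=2Km\le T$. Since $\frac1{2m}\le\frac KT(1+\frac1m)$ and $\frac1m\le\frac{4K}T$, it suffices to prove
$$\mathbb E[y(T_0)]\le\frac1{2em}\Big(1+\frac{\ln K}K+O\Big(\frac1K+\frac1m\Big)\Big).\tag{5}$$
Stage 1 alone gives $\mathbb E[y(T_0)]\le1/(m+1)$, which implies (5) if $K<24$ or $m<3$. Assume from now on that $K\ge24$ and $m\ge3$.

We always have $S\le B(M)\le Km/2$. Stage 1, the bonus pulls and the finalist pulls thus take at most
$$Km+Km/2+4m\le T_0-Km/3\tag{6}$$
steps in total.

**Step 2: The end of Stage 1.** Let $g_1\le g_2$ be the two smallest deficits of the values $M_{i,m}$, $i\ne1$. These are now constants. Let $W=\min_{n\le m}V_n$, which is exponential with rate $m$.

By (3), an arm dropped in Stage 1 has $M_{i,m}\le b_i<Z_1-1/(Lm)$. Hence $Z_1$ and $\theta$ are the same as if no arm had been dropped. If $g_1\le0$ then $y(T_0)=0$, so assume $g_1>0$.

Let $d$ be the deficit of $\theta$, and put $\kappa=Km^2/8$. The definitions give the following facts.

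- Throughout Stage 2, $y(t)\le g_1$.
- We have $d\le\min\{g_2,\ g_1+1/m\}$.
- For a record of deficit $x$, the bonus budget is $B(b_1-x/L)=\kappa\min\{4/m,\ d-x\}$.
- If $W<g_2$, arm 1 is a finalist.
- If $W<g_1$, arm 1 holds the record with some deficit $x_0\le W$, and $d=\min\{g_1,\ x_0+1/m\}$.

**Step 3: What happens after arm 1 takes the record.**

**Lemma B.1.** Consider a stopping time in Stage 2, and numbers $0\le v<u\le1$ and $s\ge0$ known at that time. Suppose arm 1 holds the record with deficit $x_0\le v$, at least $s$ steps remain up to $T_0$, and
$$B(b_1-x/L)-S\ge\kappa(u-x)/3\qquad\text{for all }x\in[0,x_0].\tag{7}$$
Then the conditional expectation of $y(T_0)$ is at most
$$\phi(v)=\frac1{s+1}+\frac6{\kappa u}+2u\,e^{-\kappa u(u-v)/6}.$$
Moreover, $\int_0^u\phi(v)\,dv\le\frac u{s+1}+\frac{18}\kappa$.

*Proof.* We may round $s$ up to an integer. Arm 1 now receives consecutive bonus pulls. By (7), this run can stop after $k$ pulls only if $k+1>\kappa(u-x)/3$, where $x$ is the record's deficit at that point.

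The run therefore has length at least $k_0=\lfloor\kappa(u-v)/3\rfloor$. If one of its first $k_0$ deficits is at most $u/2$, its length is also at least $k_1=\lfloor\kappa u/6\rfloor$. In the notation of Lemma 3.3,
$$y(T_0)\le w_s+w_{k_1}+u\,\mathbf 1\{w_{k_0}>u/2\}.$$
Take expectations and use $(1-u/2)^{k_0}\le2e^{-(k_0+1)u/2}$. Integrating $\phi$ gives the last claim. ∎

**Step 4: Success in Stage 1.** Let $u=\min\{g_1,3/m\}$. On $\{W<u\}$, condition (7) holds at the start of Stage 2, because $S=0$ and, for $x\in[0,x_0]$,
$$\min\{4/m,\ d-x\}\ge\min\{g_1-x,\ 1/m\}\ge(u-x)/3.$$
Apply Lemma B.1 with $v=W$ and $s=Km$. The density of $W$ is at most $m$, so
$$\mathbb E[y(T_0);\,W<u]\le m\Big(\frac u{Km}+\frac{18}\kappa\Big)=O\Big(\frac1{Km}\Big).\tag{8}$$

Suppose $g_1>3/m$. The remaining event $\{W\ge3/m\}$ has probability $e^{-3}$. By (6), arm 1 receives at least $\lfloor m/3\rfloor$ pulls in Stage 2 up to $T_0$. By Lemma 3.3, this event contributes at most $3e^{-3}/m<1/(2em)$, and (5) follows.

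Assume henceforth that $g_1\le3/m$. Then $d\le4/m$, so $B(b_1-x/L)=\kappa(d-x)$ for every record of deficit $x\ge0$. It remains to treat $\{W\ge g_1\}$. Put $q=e^{-m(g_2-g_1)}$.

**Step 5: Trials.** In each of the next two steps we designate certain scheduled Stage 2 pulls of arm 1 as *trials*. Let $t_j$ be the time of trial $j$, and let $\mathcal G_{j-1}$ be the history just before it. Put
$$\tau_j=\min\{t_j-1,\ T_0\},\qquad u_j=y(\tau_j).$$
The $u_j$ are nonincreasing and lie between $y(T_0)$ and $g_1$.

Call trial $j$ a *hit* if its variable $V$ is smaller than $u_j$. Let $A_j$ be the event that the first $j$ trials contain no hit. By Lemma A.1,
$$Q_j=\mathbf 1_{A_j}\exp(u_1+\dots+u_j)$$
is a $(\mathcal G_j)$-martingale with $Q_0=1$.

Suppose $t_j\le T_0-s$ for some $\mathcal G_{j-1}$-measurable $s\ge0$. A hit makes arm 1 the record holder, with deficit at most $V$. Since $S\le\kappa(d-u_j)$, condition (7) then holds with $u=u_j$. The density of $V$ is at most 1, so
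$$\mathbb E[y(T_0);\ \text{trial }j\text{ is a hit}\mid\mathcal G_{j-1}]\le\frac{u_j}{s+1}+\frac{18}\kappa.\tag{9}$$

**Step 6: The event $g_1\le W<g_2$.** This event has probability $e^{-mg_1}(1-q)$, and on it arm 1 is a finalist. Take its $2m$ finalist pulls as the trials. By (6), inequality (9) applies with $s=Km/3$, so all hits together contribute $O(1/(Km))$.

For the case of no hit, write $y=y(T_0)\le g_1$. Then
$$y\mathbf 1_{A_{2m}}\le Q_{2m}\,ye^{-2my}\le Q_{2m}\,e^{mg_1}ye^{-3my}\le Q_{2m}\frac{e^{mg_1}}{3em}.$$
Consequently,
$$\mathbb E[y(T_0);\ g_1\le W<g_2]\le\frac{1-q}{3em}+O\Big(\frac1{Km}\Big).\tag{10}$$

**Step 7: The event $W\ge g_2$.** This event has probability $e^{-mg_2}$. Take as trials the pulls of arm 1 in the Stage 2 sweeps, and define
$$B_j=B(M(\tau_j)),\qquad s_j=Km-4m-B_j-jK.$$
Up to time $\tau_j$ there are at most $Km$ Stage 1 pulls, $4m$ finalist pulls, $B_j$ bonus pulls and $jK-1$ further sweep pulls. Hence $\tau_j\le T_0-s_j-1$. In particular, $s_j\ge0$ implies $t_j\le T_0-s_j$.

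Let $J$ be the first index with $s_J<m$. Since $s_m<0$, we have $J\le m$. Define the $\mathcal G_{j-1}$-measurable weights
$$a_j=1/s_j\ \ (j<J),\qquad a_J=1,\qquad a_j=0\ \ (j>J).$$
If the first hit is at some $j<J$, we use (9). Otherwise we use $y(T_0)\le u_J$. Since $\mathbf 1_{A_{j-1}}\le Q_{j-1}e^{-(j-1)u_j}$, we obtain
$$\mathbb E[y(T_0)\mid\mathcal G_0]\le\frac{18m}\kappa+\mathbb E\Big[\sum_{j\le m}Q_{j-1}c_j\Bigm|\mathcal G_0\Big],\qquad c_j=a_ju_je^{-(j-1)u_j}.$$
Each $c_j$ is $\mathcal G_{j-1}$-measurable, so the last expectation equals $\mathbb E[Q_m\sum_jc_j\mid\mathcal G_0]$. It is therefore enough to bound $\sum_jc_j$ on every path.

Fix $j\le J$ with $u_j>0$, and put $h=m(g_2-u_j)\ge m(g_2-g_1)$. Then
$$e^{-mg_2}u_je^{-(j-1)u_j}=e^{-h}u_je^{-(m+j-1)u_j}\le\frac{e^{-h}}{e(m+j-1)}.$$
Since $d\le g_2$, we have $B_j\le Kmh/8$. With $\eta=1/m+4/K$, the definition of $s_j$ gives
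$$\frac{2m}{m+j-1}\le1+\frac{m-j+1}m=1+\eta+\frac{B_j+s_j}{Km}\le\Big(1+\frac h8\Big)\Big(1+\eta+\frac{s_j^+}{Km}\Big).$$
The factor $1+h/8$ is the cost of the bonus pulls. It is absorbed by the inequality $e^{-h}(1+h/8)\le e^{-2h/3}\le q^{2/3}$.

The numbers $s_j$ with $j<J$ lie in $[m,Km]$ and are at least $K$ apart. Hence
$$\sum_{j<J}\frac1{s_j}\le\frac1m+\frac1K\int_m^{Km}\frac{ds}s=\frac1m+\frac{\ln K}K.$$
Also $\sum_ja_js_j^+\le2m$. Combining these estimates,
$$e^{-mg_2}\sum_jc_j\le\frac{q^{2/3}}{2em}\Big[(1+\eta)\Big(1+\frac1m+\frac{\ln K}K\Big)+\frac2K\Big].$$
Therefore
$$\mathbb E[y(T_0);\ W\ge g_2]\le\frac1{2em}\Big(q^{2/3}+\frac{\ln K}K+O\Big(\frac1K+\frac1m\Big)\Big).\tag{11}$$

By concavity, $q^{2/3}+\frac23(1-q)\le1$. Adding (8), (10) and (11) proves (5). ∎

### B.4 Proof of Theorem 5.1

By scaling, take $L=1$. Let $\rho=1/(T+1)$ and $\delta=1-(1-\rho)^K$, so that
$$K\rho/2\le K\rho-K^2\rho^2/2\le\delta\le K\rho.$$
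As in Nishihara et al. (2016), we hide the best arm at a uniformly random position $I$. Arm $I$ is uniform on $[0,1]$, and the others are uniform on $[0,1-\delta]$. Let $\tau$ be the first time a reward exceeds $1-\delta$.

Let $\mathbb E_0$ refer to the instance in which all arms are uniform on $[0,1-\delta]$. A history of length $t$ with $\tau>t$ has likelihood ratio $(1-\delta)^{n_I(t)}$ with respect to that instance. By the AM–GM inequality,
$$\mathbb P(\tau>t)=\mathbb E_0\Big[\frac1K\sum_i(1-\delta)^{n_i(t)}\Big]\ge(1-\delta)^{t/K}=(1-\rho)^t.\tag{12}$$

Given $\tau=t\le T$, the deficit at time $t$ is uniform on $(0,\delta)$. For $x<\delta$, each later pull has conditional probability at most $x$ of a deficit below $x$. Hence
$$\mathbb E[1-M(T)\mid\tau=t]\ge\psi(T-t),\qquad\psi(s)=\int_0^\delta\Big(1-\frac x\delta\Big)(1-x)^s\,dx.$$
If $\tau>T$, then $1-M(T)\ge\delta\ge\psi(0)$. These lower bounds increase with $\tau$, so by (12) we may replace $\tau$ by a geometric variable with parameter $\rho$. Using $(1-\rho)^T\ge1/e$,
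$$\mathbb E[1-M(T)]\ge\frac1e\Big(\delta+\rho\sum_{k=1}^T\psi(k-1)\Big).$$

The integrand defining $\psi$ is nonpositive on $[\delta,1]$. Extending the integral to $[0,1]$ therefore gives
$$\psi(k-1)\ge\frac1k-\frac1{\delta k(k+1)}.$$
Let $k_0=\lceil1/\delta\rceil\le4/(K\rho)$, and keep only the terms with $k\ge k_0$. Then
$$\sum_{k=1}^T\psi(k-1)\ge\ln\frac{T+1}{k_0}-1\ge\ln\frac K4-1.$$
The first inequality is trivial if $k_0>T$.

The maximum of $T$ rewards of the best arm has expected deficit $\rho$. The regret averaged over $I$ is thus at least
$$\frac\rho e\Big(K-\frac{K^2\rho}2+\ln K-\ln4-1-e\Big).$$
Since $\ln4+1+e<6$, some position $I$ gives the claim. ∎

### B.5 Proof of Theorem 5.3

**Part (a).** Since $c\le K$, we have $n\ge1$. The commitment phase has length $s=T-Kn\ge cn$. Fix the rewards of the other arms, and let $g$ be the smallest deficit among their first $n$ rewards. We may assume $g>0$.

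With probability $1-e^{-ng}$ we have $\min_{k\le n}V_k<g$. Arm 1 is then selected, and the conditional mean of $y(T)$ is at most $1/s$. Otherwise $y(T)\le g$. Maximizing over $g$, and then using $e^{-x}\le1-x+x^2/2$,
$$\mathbb E[y(T)]\le\frac1s+\Big(g-\frac1s\Big)e^{-ng}\le\frac1s+\frac{e^{-n/s}}{en}\le\frac1{en}\Big(1+\frac{e-1}c+\frac1{2c^2}\Big).$$
The claim follows from $(e-1)/c=c/K$ and $1/n\le\frac{K+c}T(1+O(K/T))$.

**Part (b).** Identical arms give zero regret, so by enlarging $C$ we may assume that $K$ is large.

*The instances.* Let $H=\lceil K^{1/4}\rceil$ and $p=1-e^{-K/T}\le1/2$. Draw a uniform permutation $\sigma$ of the arms. Independently, set $\beta_0=1$ and $\beta_k=\beta_{k-1}P_k$, where the $P_k$ are i.i.d. with $\mathbb P(P_k>z)=z^{-1/K}$ for $z\ge1$. A Pareto prior on the range of a uniform law is a classical device; see Ferguson (1989).

For $0\le k\le H$, define the instance $\nu_k$ as follows.

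- For $j\le k$, arm $\sigma_j$ is uniform on $[0,\beta_j]$ with probability $p$, and uniform on $[-1,0]$ otherwise.
- All other arms are uniform on $[-1,0]$.

For $k\ge1$, every arm of $\nu_k$ has density at least $L_k=p/\beta_k$ on its support, so it is $L_k$-regular. Write $\mathbb E_k$ and $\mathbb P_k$ for expectation and probability over the prior and the run on $\nu_k$.

*The loss on $\nu_k$.* Let $h$ be the number of positive rewards of arm $\sigma_k$. Condition on $\sigma$, on $\beta_1,\dots,\beta_{k-1}$ and on the history. The posterior of $\beta_k$ is Pareto with index $h+1/K$, and its lower endpoint is at least $M(T)$. So the posterior mean of $1-M(T)/\beta_k$ is at least $1/(h+1+1/K)$. The maximum of $T$ rewards of arm $\sigma_k$ has expected deficit at most $1/(T+1)$. Hence
$$\mathbb E_k[L_kT\,R(T)]\ge\frac{Tp}{1+1/K}\,\Gamma_k-1\ge K\Gamma_k-2-\frac{K^2}{2T},\qquad\Gamma_k=\mathbb E_k\Big[\frac1{h+1}\Big].\tag{13}$$

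Define
$$f_k=\mathbb P_k(h=0),\qquad a_k=\frac KT\,\mathbb E_k[n_{\sigma_k}(T)],\qquad D_k=\frac KT\sum_{j\le k}n_{\sigma_j}(T),\qquad d_k=\mathbb E_k[D_k].$$
Since $\mathbb E_k[h]=p\,\mathbb E_k[n_{\sigma_k}(T)]\le a_k$, the Cauchy–Schwarz inequality gives
$$\Gamma_k\ge f_k+\frac{(1-f_k)^2}{a_k+1}.\tag{14}$$

*Comparing consecutive instances.* On $\{h=0\}$, the likelihood ratio of $\nu_k$ to $\nu_{k-1}$ is $\exp(-Kn_{\sigma_k}(T)/T)$. Under $\nu_{k-1}$, given the history and $\sigma_1,\dots,\sigma_{k-1}$, the arm $\sigma_k$ is uniform among the other $K-k+1$ arms. By Jensen's inequality, the conditional mean of the likelihood ratio is at least
$$\exp\Big(-\frac{K-D_{k-1}}{K-H}\Big)\ge\gamma\Big(1+\frac{D_{k-1}}K\Big),\qquad\gamma=e^{-K/(K-H)}=\frac1e-O(K^{-3/4}).$$
Integrating $1$ and $D_{k-1}$ against this ratio yields
$$f_k\ge\gamma\Big(1+\frac{d_{k-1}}K\Big),\qquad d_k\ge a_k+\gamma d_{k-1}.\tag{15}$$

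*Choosing $k$.* We claim that some $k\in\{1,\dots,H\}$ satisfies
$$\Gamma_k\ge\frac1e+\frac{2\sqrt{e-1}}{e\sqrt K}-O(K^{-3/4}).\tag{16}$$
Since $\Gamma_k\ge f_k$ and $2\sqrt{e-1}<e$, we may assume $f_k\le1/e+K^{-1/2}$ for all $k\le H$. Then (15) gives $d_{H-1}=O(\sqrt K)$. As $d_0=0$, some $1\le k\le H-1$ has $d_k-d_{k-1}\le O(K^{1/4})$.

For this $k$, (15) gives $a_k+1\le(1-\gamma)z$, where $z=d_{k-1}+C'K^{1/4}$ and $C'$ is absolute. By (14), (15) and the AM–GM inequality,
$$\Gamma_k\ge\gamma+\frac{\gamma z}K+\frac{(1-f_k)^2}{(1-\gamma)z}-O(K^{-3/4})\ge\gamma+2(1-f_k)\sqrt{\frac{\gamma}{(1-\gamma)K}}-O(K^{-3/4}).$$
Substituting $1-f_k\ge1-1/e-K^{-1/2}$ proves (16).

Insert (16) into (13). Some realization of $\nu_k$ attains at least the prior average, which proves (b). ∎
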